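# How many extra points do random subsystems need? Tail exponents of least-squares fits with analytic and Coulomb bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical analysis of distributed multipoles (SADM), as extended by Champagnat, Chipot and Faou, fits $n$ basis functions at $m$ random points and averages the results. We ask how large $m$ must be for these fits to have a mean and a variance when the rows of the system lie on a low-dimensional manifold, as they do for Coulomb potentials. Consider $n\ge2$ linearly independent real-analytic functions, bounded data, and a bounded sampling density whose compact support avoids a certain Lebesgue-null set. We prove that the inverse of the square system has tail exponent one, the exponent of the Cauchy law. It follows that $m=n+1$ gives a finite mean and $m=2n$ a finite variance. For harmonic functions, $m=n+2$ already gives a finite variance. All three numbers are optimal for the corresponding negative moments of the least singular value. The null set cannot be omitted in general. It is not needed for translation-invariant spaces, for molecules with at most three atoms, or for the choice $m=2n$ with $n$ point charges. The constants are not explicit.

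## 1. Introduction

Atomic charges are commonly obtained by fitting a sum of Coulomb potentials to the electrostatic potential around a molecule. To see how well such a fit determines each charge, Chipot, Ángyán and Millot [6] proposed the SADM method. One draws as many points as there are unknowns, solves the square system, and plots the solutions over many draws. The histograms resemble Cauchy densities, so averaging them is unreliable.

Champagnat, Chipot and Faou [5] replaced the square systems by least-squares problems with $m>n$ points. Their convergence results assume that the least singular value $\sigma_m$ of the random matrix has finite negative moments. They verify this for independent Gaussian entries, where $\mathbb P(\sigma_m\le\varepsilon)$ is of order $\varepsilon^{m-n+1}$ and the variance is finite from $m=n+2$ on. They then test this choice numerically on water. For the Coulomb matrix itself, the assumption is left unverified.

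The mathematical difficulty is that a row of this matrix depends on three random coordinates, however large $n$ is. Gregoratti and Maran [9] proved $\mathbb P(\sigma_n\le\varepsilon)\ge c\varepsilon$ for all square matrices with i.i.d. rows. Upper bounds with the matching exponent are known for log-concave rows [1, 12]. They use the fact that a row falls within $\varepsilon$ of any fixed hyperplane with probability $O(\varepsilon)$. For analytic bases this probability can be of order $\varepsilon^{1/k}$, where $k$ is an order of vanishing that may equal $n-1$ at every point. The usual conditioning argument then gives the exponent $(m-n+1)/k$. For $k=n-1$, it requires $m\ge2n-1$ for the mean and $m\ge3n-2$ for the variance. Mourtada [10] obtained bounds with explicit constants under such small-ball conditions, once $m$ exceeds a constant multiple of $kn$. For polynomials in one variable, Lagrange's formula allows a direct analysis, and Seifert and Gasser [11] showed that local polynomial fits can have infinite variance.

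We ask which of the Gaussian thresholds survive for an arbitrary analytic basis, and which survive for the Coulomb basis. The answer has two parts. Unless stated otherwise, it applies to bounded densities whose compact support avoids an exceptional null set.

- **Analytic bases (Theorem 3.5).** We have $\mathbb P(\sigma_n\le\varepsilon)\le C\varepsilon|\log\varepsilon|^{C}$. One extra point gives a finite mean. The smallest $m$ with $\mathbb E\sigma_m^{-2}<\infty$ lies between $n+2$ and $2n$, and equals $2n$ for functions of one variable.
- **Harmonic bases (Theorem 4.1 and Corollary 5.2).** This smallest $m$ is exactly $n+2$, as in the Gaussian case. For $n$ point charges in any position, $m=2n$ suffices with no exceptional set.

Resolution of singularities reduces these estimates to inequalities between orders of vanishing, as in [2]. The Smith normal form is used in this way by Docampo [7] and by Bath and Mustață [3] to study maximal minors. Minors alone are too crude here: the Vandermonde determinant has integrability exponent only $2/n$. We instead differentiate an approximate linear relation between the rows, in the spirit of Terracini's lemma. We combine this with an idea used by Ein, Küchle and Lazarsfeld [8]: differentiating a family of functions in its parameters lowers the order of vanishing at a moving point.

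## 2. Mathematical setting

### 2.1 Bases and sampling measures

Let $U\subset\mathbb R^d$ be open and connected, and let $\gamma=(\gamma_1,\dots,\gamma_n)$, $n\ge2$, be linearly independent real-analytic functions on $U$. We identify their span $V$ with Euclidean $\mathbb R^n$. We call $V$ *harmonic* if $d\ge2$ and all its elements are harmonic. We call it *translation-invariant* if $U=\mathbb R^d$ and $V$ is stable under translations. Examples of the latter are the polynomials, or the harmonic polynomials, of bounded degree, and the real trigonometric polynomials with any prescribed finite set of frequencies.

Throughout, $\mu$ is a probability measure with a bounded density and compact support in $U$. The density is bounded below by a positive constant on some open ball $B$; this is used only for lower bounds. Let $k$ be the largest order of vanishing of a nonzero element of $V$ at a point of $\operatorname{supp}\mu$. It is finite by compactness, and $k\ge1$.

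The positive constants $c,C$ may depend on all the data except $\varepsilon$, which ranges over $(0,1/3)$.

### 2.2 Random subsystems

For $m\ge n$ and $x\in U^m$, let $\Gamma(x)$ be the matrix with rows $\gamma(x_1),\dots,\gamma(x_m)$, and let $\sigma_m(x)$ be its least singular value. Let $X_1,\dots,X_m$ be independent with law $\mu$, and write $\sigma_m=\sigma_m(X)$. By analyticity, $\sigma_m>0$ almost surely.

Given a bounded measurable function $f$, let $\beta\in V$ minimize $\sum_i|f(X_i)-\beta(X_i)|^2$. The algorithm of [5] averages independent copies of $\beta$. If $\alpha\in V$ is the least-squares solution in $L^2(\mu)$, then
$$
\|\beta-\alpha\|\le\sqrt m\,\sigma_m^{-1}\,\|f-\alpha\|_{L^\infty(\mu)}.\tag{2.1}
$$
The hypothesis of [5] is the finiteness of
$$
K_q=\big(\mathbb E\,\sigma_m^{-q}\big)^{2/q}.
$$
By (2.1), $K_1<\infty$ gives a finite mean and $K_2<\infty$ a finite variance. If the data carry independent centered noise of fixed positive variance, then $K_2<\infty$ is also necessary for a finite variance. Indeed, the conditional covariance of $\beta$ is then proportional to $(\Gamma^T\Gamma)^{-1}$.

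## 3. The analytic case

### 3.1 Preliminary results

The next two lemmas use standard arguments and are proved in Appendix A. Let $P\in V$ be a unit vector vanishing at $X_1,\dots,X_{n-1}$. It is almost surely unique up to sign. Put
$$
\phi_r(\varepsilon)=\mathbb E\big[\mu\{x:|P(x)|\le\varepsilon\}^r\big].
$$

**Lemma 3.1.**

(a) With $r=m-n+1$, we have $\phi_r(\varepsilon/C)\le\mathbb P(\sigma_m\le\varepsilon)\le C\phi_r(C\varepsilon)$.

(b) We have $\phi_{r+1}(\varepsilon)\le C\varepsilon^{1/k}\phi_r(\varepsilon)$.

(c) Outside a closed null subset $Z_0$ of $U$, no nonzero element of $V$ vanishes to order greater than $n-1$.

We next describe the ways in which a configuration can degenerate. A *divisor* is an analytic germ
$$
x=(x_1,\dots,x_m):(\mathbb R^{dm},0)\to U^m
$$
in variables $(t,z)\in\mathbb R\times\mathbb R^{dm-1}$, whose Jacobian determinant is not identically zero. It is *dominant* if each map $\bar x_i:z\mapsto x_i(0,z)$ has generic rank $d$.

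Let $\mathcal O$ be the ring of quotients $a/b$ of real-analytic germs with $b(0,\cdot)\not\equiv0$. It is a discrete valuation ring, whose valuation $v$ is the order in $t$. Its residue field $\kappa$ consists of the real meromorphic germs in $z$. A bar denotes reduction modulo $t$. The valuation of a vector or tensor is the least valuation of its entries, and a vector of valuation zero is *primitive*.

The matrix $\Gamma(x)$ has rank $n$ over the fraction field of $\mathcal O$. We attach two integers to the divisor:

- $A=1+v(\text{Jacobian determinant of }x)$;
- $e$, the largest exponent of $t$ in the Smith normal form of $\Gamma(x)$. This is the least valuation of an $n$-minor minus the least valuation of an $(n-1)$-minor.

Near a general point of $\{t=0\}$, the volume element is of order $|t|^{A-1}$ and $\sigma_m$ is of order $|t|^e$.

**Lemma 3.2.** Fix $m\ge n$, $\lambda>0$ and a compact set $Q\subset U$. Suppose that $A\ge\lambda e$ for every dominant divisor. Then there is a compact null set $Z\subset Q$ such that, for every compact $S\subset Q\setminus Z$,
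$$
\operatorname{Leb}\{x\in S^m:\sigma_m(x)\le\varepsilon\}\le C\varepsilon^\lambda|\log\varepsilon|^{dm}.
$$
One can take $Z=\emptyset$ if $V$ is translation-invariant, or if $A\ge\lambda e$ for every divisor.

### 3.2 Differentiating a relation between the rows

For $g=\sum_j a_j\gamma_j$ with coefficients in $\mathcal O$ or $\kappa$, the operator $\nabla$ acts on the $\gamma_j$. Derivations in $(t,z)$ act on the coefficients $a_j$.

**Lemma 3.3.** Let $\bar x(z)$ be an analytic germ with values in $U$ and generic rank $d$, in any number of variables $z$. Let $\mathcal G\subset\mathcal F\subset V\otimes\kappa$ be subspaces such that $g(\bar x)=0$ for all $g\in\mathcal F$, and $\partial_{z_j}\mathcal G\subset\mathcal F$ for all $j$. Then
$$
\dim\mathcal F/\mathcal G\ge\min(1,\dim\mathcal F).
$$
If $V$ is harmonic, then $\dim\mathcal F/\mathcal G\ge\min(2,\dim\mathcal F)$.

**Proof.** We may assume $\mathcal G\ne0$. A nonzero element of $V$ cannot vanish to infinite order. Hence there is a least integer $l$ such that the symmetric tensor $H=\nabla^lg(\bar x)$ is nonzero for some $g\in\mathcal G$, and $l\ge1$. Differentiating $\nabla^{l-1}g(\bar x)=0$ gives
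$$
\nabla^{l-1}(\partial_{z_j}g)(\bar x)=-H(\partial_{z_j}\bar x,\cdot).
$$
The linear map $h\mapsto\nabla^{l-1}h(\bar x)$ vanishes on $\mathcal G$. Since the $\partial_{z_j}\bar x$ span $\kappa^d$, its image on $\mathcal F$ contains the nonzero space
$$
\{H(\xi,\cdot):\xi\in\kappa^d\}.\tag{3.1}
$$
This proves the first claim. It also shows that $l\ge2$, because evaluation at $\bar x$ vanishes on $\mathcal F$.

Suppose that (3.1) has dimension one. Then $H$ vanishes whenever one of its arguments lies in a certain hyperplane, so it is a multiple of $u^{\otimes l}$ with $0\ne u\in\kappa^d$. If $V$ is harmonic, $H$ is trace-free, and so $u\cdot u=0$. This is impossible for a nonzero vector of real germs. ∎

Now fix a divisor with $e\ge1$. Let $\Lambda$ be the $\mathcal O$-module of derivations generated by $t\partial_t$ and the $\partial_{z_j}$. Then
$$
v(Da)\ge v(a)\qquad(D\in\Lambda,\ a\in\mathcal O).\tag{3.2}
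$$
The cokernel $\mathcal C$ of the map $\Lambda\to(\mathcal O^d)^m$, $D\mapsto(Dx_1,\dots,Dx_m)$, has length $A$. Hence
$$
\mathcal H=\operatorname{Hom}(\mathcal C,\mathcal O/t^e\mathcal O)
$$
has length at most $A$. We bound $A$ from below by constructing elements of $\mathcal H$.

Write $V_{\mathcal O}=V\otimes\mathcal O$. By the Smith normal form, there is a primitive $p\in V_{\mathcal O}$ with $v(p(x_i))\ge e$ for all $i$. For the same reason, the module of approximate relations
$$
R=\Big\{w\in\mathcal O^m:\ \sum_iw_i\gamma(x_i)\in t^e\mathcal O^n\Big\}
$$
contains a direct summand of $\mathcal O^m$ of rank $m-n+1$. For a primitive $w\in R$, define
$$
\begin{aligned}
M_w&=\{g\in V_{\mathcal O}:\ v(w_i\,g(x_i))\ge e\text{ for all }i\},\\
M'_w&=\{g\in M_w:\ v(w_i\nabla g(x_i))\ge e\text{ for all }i\}.
\end{aligned}
$$
For $0\le s<e$, define subspaces of $V\otimes\kappa$ by
$$
\mathcal F_s(w)=\{\bar g:\ g\in V_{\mathcal O},\ t^sg\in M_w\},\qquad
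\mathcal G_s(w)=\{\bar g:\ g\in V_{\mathcal O},\ t^sg\in M'_w\}.
$$
The spaces $\mathcal F_s(w)$ increase with $s$ and contain $\bar p\neq0$.

**Lemma 3.4.** Let $w\in R$ be primitive.

(a) For $g\in M_w$, the functional
$$
\theta_{w,g}(\xi_1,\dots,\xi_m)=\sum_iw_i\nabla g(x_i)\cdot\xi_i\pmod{t^e}
$$
belongs to $\mathcal H$. These functionals form a submodule $\Theta_w$ of length
$$
\sum_{s=0}^{e-1}\dim\mathcal F_s(w)/\mathcal G_s(w).
$$

(b) If the divisor is dominant, then Lemma 3.3 applies to each pair $\mathcal G_s(w)\subset\mathcal F_s(w)$. In particular, $A\ge e$.

**Proof.** (a) Apply $D\in\Lambda$ to $\sum_iw_ig(x_i)\in t^e\mathcal O$. By (3.2),
$$
\sum_i(Dw_i)\,g(x_i)+\sum_iw_i\,(Dg)(x_i)+\sum_iw_i\nabla g(x_i)\cdot Dx_i\ \in\ t^e\mathcal O.
$$
Each term of the first sum lies in $t^e\mathcal O$, because $v(Dw_i)\ge v(w_i)$ and $g\in M_w$. The second sum lies in $t^e\mathcal O$ because $w\in R$. Hence so does the third, which means that $\theta_{w,g}\in\mathcal H$.

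The kernel of $g\mapsto\theta_{w,g}$ is $M'_w$, which contains $t^eV_{\mathcal O}$. Filter $M_w$ and $M'_w$ by their intersections with $t^sV_{\mathcal O}$. The successive quotients are $\mathcal F_s(w)$ and $\mathcal G_s(w)$, which gives the length.

(b) Choose $i_0$ with $v(w_{i_0})=0$. If $t^sg\in M_w$, then $v(g(x_{i_0}))\ge e-s>0$. Thus $\mathcal F_s(w)$ vanishes at $\bar x_{i_0}$, which has generic rank $d$.

Next let $t^sg\in M'_w$ and $D=\partial_{z_j}$. For every $i$,
$$
w_it^s(Dg)(x_i)=D\big(w_it^sg(x_i)\big)-(Dw_i)\,t^sg(x_i)-w_it^s\nabla g(x_i)\cdot Dx_i.
$$
All three terms on the right lie in $t^e\mathcal O$. So $t^sDg\in M_w$, and therefore $\partial_{z_j}\mathcal G_s(w)\subset\mathcal F_s(w)$. By Lemma 3.3, each of the $e$ summands in (a) is at least one. ∎

### 3.3 Tail exponent, mean and variance

**Theorem 3.5.** For every compact $Q\subset U$ there is a compact null set $Z\subset Q$, depending only on $V$ and $Q$, with the following property. If $\operatorname{supp}\mu\subset Q\setminus Z$, then $k\le n-1$ and, for all $m\ge n$,
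$$
c\,\varepsilon^{m-n+1}\le\mathbb P(\sigma_m\le\varepsilon)\le C\,\varepsilon^{1+(m-n)/k}\,|\log\varepsilon|^{dn}.\tag{3.3}
$$
If $d=1$, then $\mathbb P(\sigma_m\le\varepsilon)\ge c\,\varepsilon^{(m-1)/(n-1)}$ as well, so the exponent is exactly $(m-1)/(n-1)$. If $V$ is translation-invariant, one can take $Z=\emptyset$.

**Proof.** Lemma 3.4 allows us to apply Lemma 3.2 with $m=n$ and $\lambda=1$. Add $Z_0\cap Q$ to the resulting set $Z$. In the translation-invariant case this is unnecessary, since the possible orders of vanishing are the same at all points.

Lemma 3.1(a) now gives $\phi_1(\varepsilon)\le C\varepsilon|\log\varepsilon|^{dn}$. Applying part (b) $m-n$ times and then part (a) gives the upper bound. The lower bounds are proved in Appendix B.1. ∎

Since $1+(m-n)/k\ge(m-1)/(n-1)$, integration of the tails gives the following.

**Corollary 3.6.** Under the assumptions of Theorem 3.5:

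(a) For $m=n$, $K_q<\infty$ if and only if $q<1$.

(b) $K_1<\infty$ if and only if $m\ge n+1$.

(c) $K_2<\infty$ if $m\ge2n$, and $K_2=\infty$ if $m\le n+1$. For $d=1$, $K_2<\infty$ if and only if $m\ge2n$.

The value $2n$ also appears in [5], for an unrelated reason: it minimizes a bound on the computational cost.

**Remark 3.7.** Some exceptional set is necessary. Take $V=\operatorname{span}(1,x^L)$ and $\mu$ uniform on $[0,1]$. Placing all points near the origin shows that $\mathbb P(\sigma_m\le\varepsilon)\ge c\varepsilon^{m/L}$. The harmonic space $\operatorname{span}(1,\operatorname{Re}(x+iy)^L)$ on a disc about the origin similarly gives $c\varepsilon^{2m/L}$. On the other hand, $Z$ is compact and null, so any $\mu$ can be made to avoid it by discarding a region of arbitrarily small mass.

## 4. The harmonic case

### 4.1 Two extra points suffice

**Theorem 4.1.** Let $V$ be harmonic. The set $Z$ in Theorem 3.5 can be chosen so that, in addition, for all $m\ge n+1$,
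$$
\mathbb P(\sigma_m\le\varepsilon)\le C\,\varepsilon^{2+(m-n-1)/k}\,|\log\varepsilon|^{d(n+1)}.
$$
Consequently, if $\operatorname{supp}\mu\subset Q\setminus Z$, then $K_2<\infty$ if and only if $m\ge n+2$. One can again take $Z=\emptyset$ if $V$ is translation-invariant.

**Proof.** By Lemmas 3.1 and 3.2, it suffices to prove $A\ge2e$ for every dominant divisor with $m=n+1$ and $e\ge1$.

Choose $w\in R$ so that each $v(w_i)$ is as small as possible among elements of $R$. A generic real linear combination of generators of $R$ has this property, and it is primitive. Let $b$ be the number of $s\in\{0,\dots,e-1\}$ with $\dim\mathcal F_s(w)=1$. These are the values $s<b$. If $b=0$, Lemmas 3.3 and 3.4 give $A\ge2e$.

Suppose $b\ge1$. Lemma 3.3 gives $\mathcal G_{b-1}(w)=0$, so $t^{b-1}p\notin M'_w$. Since $p\in M_w$, there is an index $j$ with
$$
v\big(t^{b-1}w_j\nabla p(x_j)\big)<e.
$$
Consider the map that restricts an element of $\mathcal H$ to the $j$-th block of $(\mathcal O^d)^m$. The restriction of $\theta_{w,p}$ is not killed by $t^{b-1}$. So the image of this map has length at least $b$.

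Since $R$ contains a direct summand of $\mathcal O^m$ of rank two, it contains a primitive $w'$ with $w'_j=0$. The module $\Theta_{w'}$ lies in the kernel of the restriction map. By the choice of $w$, we have $v(w'_i)\ge v(w_i)$ for all $i$. Hence $M_{w'}\supset M_w$ and $\mathcal F_s(w')\supset\mathcal F_s(w)$. By Lemmas 3.3 and 3.4, $\Theta_{w'}$ has length at least $b+2(e-b)$.

Adding the lengths of the image and the kernel gives $A\ge2e$. ∎

### 4.2 An estimate with no exceptional set

**Proposition 4.2.** Let $V$ be harmonic, and suppose that its nonzero elements vanish to order at most $k_0$ at every point of $U$. Then, for every $\mu$ as in Section 2.1 and every $m\ge n$,
$$
\mathbb P(\sigma_m\le\varepsilon)\le C\,\varepsilon^{(m-n+1)\min(1,\,2/k_0)}\,|\log\varepsilon|^{dm}.
$$

**Proof.** Take any divisor, dominant or not. Reorder the points so that the first $n-1$ rows contain an $(n-1)$-minor of least valuation. Let $p$ be the vector of cofactors of these rows, divided by that minor. Then $p$ is primitive, $v(p(x_i))\ge e$ for all $i$, and the coefficients of $p$ are functions of $x_1,\dots,x_{n-1}$ alone.

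Set
$$
\Lambda_i=\{Dx_i:\ D\in\Lambda,\ Dx_1=\dots=Dx_{i-1}=0\}\subset\mathcal O^d,
$$
and let $A_i$ be the length of $\mathcal O^d/\Lambda_i$. Filtering $\mathcal C$ block by block gives $A=\sum_iA_i$.

Fix $i\ge n$. Choose a basis $\xi_1,\dots,\xi_d$ of $\mathcal O^d$ such that the vectors $t^{c_j}\xi_j$ generate $\Lambda_i$, with $c_1\ge\dots\ge c_d\ge0$. Then $A_i\ge c_1+c_2$. Put $J_l=v(\nabla^lp(x_i))$. The derivations that define $\Lambda_i$ kill $p$. Applying them to $\nabla^{l-1}p(x_i)$ and using (3.2), we get
$$
v\big(\nabla^lp(x_i)(\xi_j,\cdot)\big)\ge J_{l-1}-c_j.
$$
In particular, $J_1\ge J_0-c_1$.

For $l\ge2$, every component of $\nabla^lp(x_i)$ in this basis has valuation at least $J_{l-1}-c_2$, except possibly the component $(\xi_1,\dots,\xi_1)$. Let $(\xi^a)$ be the dual basis. Harmonicity gives
$$
\sum_{a,b}(\xi^a\cdot\xi^b)\,\nabla^lp(x_i)(\xi_a,\xi_b,\xi_1,\dots,\xi_1)=0.
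$$
The coefficient $\xi^1\cdot\xi^1$ is a unit, because $\xi^1$ is real and primitive. So the remaining component satisfies the same bound, and $J_l\ge J_{l-1}-c_2$.

Since $\bar p\ne0$, we have $J_l=0$ for some $l\le k_0$. Therefore
$$
e\le J_0\le c_1+(k_0-1)c_2\le\max(1,k_0/2)\,A_i.
$$
Summing over $n\le i\le m$ gives $A\ge(m-n+1)\min(1,2/k_0)\,e$, and Lemma 3.2 applies. ∎

### 4.3 Fixed data

For harmonic bases, the lower bound in (3.3) shows up in each fitted coefficient, even with smooth noiseless data. The proof is in Appendix B.2.

**Proposition 4.3.** Let $V$ be harmonic. Suppose that $f$ is analytic on $B$ and agrees there with no element of $V$. Suppose also that $n\ge3$, or that $f$ is harmonic on $B$. Then, for every nonzero $a\in\mathbb R^n$ and every $m\ge n$,
$$
\mathbb P\big(|a\cdot\beta|>1/\varepsilon\big)\ge c\,\varepsilon^{m-n+1}.
$$

## 5. Application to the SADM method

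Let $y_1,\dots,y_L\in\mathbb R^3$ be distinct nuclei and $U=\mathbb R^3\setminus\{y_1,\dots,y_L\}$. Let $V$ be a subspace of dimension $n\ge2$ of the span of the potentials $\|x-y_j\|^{-1}$. The case $n=L$ corresponds to independent charges. Smaller $n$ allows for constraints, such as equal charges on equivalent atoms. The grid of [5, 6] is replaced by a sampling density.

**Lemma 5.1.** A nonzero potential $g(x)=\sum_jq_j\|x-y_j\|^{-1}$ vanishes to order at most $L-1$ at every point of $U$.

**Proof.** Translate the point to the origin. Choose orthonormal vectors $u,u'$ such that, with $\zeta=u+iu'$, the numbers $\tau_j=\zeta\cdot y_j/\|y_j\|^2$ are distinct. This is possible because the points $y_j/\|y_j\|^2$ are distinct. Since $\zeta\cdot\zeta=0$, the holomorphic extension of $g$ satisfies
$$
g(s\zeta)=\sum_j\frac{q_j}{\|y_j\|}(1-2s\tau_j)^{-1/2}
$$
for small $s$. Vanishing to order $L$ would give $\sum_jq_j\|y_j\|^{-1}\tau_j^l=0$ for $0\le l<L$. This Vandermonde system forces $q=0$. ∎

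**Corollary 5.2.** Let $V$ be as above, let $\mu$ be as in Section 2.1, and let $f$ be bounded.

(a) For every compact $Q\subset U$ there is a compact null set $Z$ such that, if $\operatorname{supp}\mu\subset Q\setminus Z$, the fitted charges have a finite mean for $m\ge n+1$ and a finite variance for $m\ge n+2$.

(b) With no exceptional set, the variance is finite for $m\ge n+\max(2,L-1)$. In particular, $m=2n$ suffices for $n$ independent charges.

(c) If $L\le3$, then with no exceptional set and for all $m\ge n$,
$$
c\,\varepsilon^{m-n+1}\le\mathbb P(\sigma_m\le\varepsilon)\le C\,\varepsilon^{m-n+1}|\log\varepsilon|^{3m}.
$$

(d) If $f$ satisfies the assumptions of Proposition 4.3, then no coordinate of $\beta$ has a mean for $m=n$ or a finite variance for $m=n+1$.

**Proof.** Part (a) follows from (2.1), Corollary 3.6 and Theorem 4.1. Parts (b) and (c) follow from Proposition 4.2 with $k_0=L-1$, together with (2.1) and Appendix B.1. Part (d) follows from Proposition 4.3. ∎

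The water model of [5] has $L=3$ and $n=2$, and was run with $m=2,4,6,10$. Suppose that the reference potential is bounded, and that on $B$ it is harmonic and not exactly represented by the model. By (2.1), part (c) and Proposition 4.3, the oxygen charge $\beta_{\mathrm O}$ then satisfies
$$
\mathbb P(|\beta_{\mathrm O}|>T)=T^{-(m-1)+o(1)}\qquad(T\to\infty).
$$
Under continuous sampling, the four experiments therefore have tail exponents $1$, $3$, $5$ and $9$.

## 6. Conclusion

Away from a null set, the Cauchy exponent for square subsystems and the threshold $n+1$ for the mean are common to all analytic bases. The threshold for $K_2$ depends on the basis. It always lies between $n+2$ and $2n$, with harmonic bases at the lower end and functions of one variable at the upper end.

These results concern a fixed basis. The proofs give neither the growth of the constants with $n$ nor an explicit exceptional set. We do not know whether that set can be omitted in Corollary 5.2(a) for every molecule with four or more atoms.

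## Appendix A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 3.1

(a) The event that $|P(X_i)|\le\varepsilon/\sqrt m$ for all $i\ge n$ has probability $\phi_r(\varepsilon/\sqrt m)$, and it implies $\sigma_m\le\varepsilon$.

Conversely, let $\Pi$ be the product of the $n-1$ largest singular values of $\Gamma(X)$. By the Cauchy–Binet formula, some $n-1$ rows span a parallelepiped of volume at least $\binom m{n-1}^{-1/2}\Pi$, and every $n$-minor is at most $\Pi\sigma_m$ in absolute value. Hence every row is within distance $\binom m{n-1}^{1/2}\sigma_m$ of the span of those $n-1$ rows. A union bound over their choice gives the upper bound.

(b) It suffices to show that $\mu\{|p|\le\varepsilon\}\le C\varepsilon^{1/k}$ uniformly over unit vectors $p\in V$. Near each pair $(p_0,x_0)$ with $x_0\in\operatorname{supp}\mu$, there are $j\le k$ and a direction $\xi$ such that $|\partial_\xi^jp|\ge c$. If $j=0$, the sublevel set is locally empty for small $\varepsilon$. If $j\ge1$, we use the one-dimensional estimate [4]: $|u^{(j)}|\ge c$ on an interval implies $\operatorname{Leb}\{|u|\le\varepsilon\}\le C_j(\varepsilon/c)^{1/j}$. Fubini's theorem and compactness complete the proof.

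(c) Let $W_j(x)$ be the span of the derivatives of $\gamma$ at $x$ of order at most $j$. Its maximal dimension $r_j$ is attained off a proper analytic subset. If $r_{j+1}=r_j$, then on some ball $W_j$ is a vector bundle stable under differentiation, hence a constant subspace. It contains $\gamma(x)$ throughout the ball, so it equals $\mathbb R^n$. Thus $r_j\ge\min(n,j+1)$, and we take $Z_0=\{x:W_{n-1}(x)\ne\mathbb R^n\}$. ∎

### A.2 Proof of Lemma 3.2

We use Hironaka's theorem in the following form (see [2] and [13, Chapter 2]). Given finitely many nonzero real-analytic germs at a point, there are a neighborhood $W$, an analytic manifold $Y$ and a proper analytic map $\pi:Y\to W$ with two properties. First, $\pi$ is an isomorphism over the complement of a proper analytic subset. Second, each point of $Y$ has centered coordinates $y$ in which the pulled-back functions and the Jacobian of $\pi$ are monomials times nonvanishing functions.

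Apply this to $\Delta_n$ and $\Delta_{n-1}$, where $\Delta_j$ is the sum of the squares of the $j$-minors of $\Gamma$. Since $\Delta_{n-1}/\Delta_n=\operatorname{Tr}(\Gamma^T\Gamma)^{-1}$,
$$
\sigma_m^2/n\le\Delta_n/\Delta_{n-1}\le\sigma_m^2.
$$
Cover $Q^m$ by finitely many compact sets, each inside such a $W$. Cover their preimages by finitely many closed coordinate cubes, each inside a larger open cube on which the monomial forms hold.

In a given cube, each choice $t=y_l$ defines a divisor, with integers $A_l$ and $e_l$. The valuation of a sum of real squares is twice the least valuation of the germs being squared. Hence, on the cube,
$$
\sigma_m\circ\pi\asymp\prod_l|y_l|^{e_l},\qquad|\operatorname{Jac}\pi|\asymp\prod_l|y_l|^{A_l-1}.
$$
If the divisor $t=y_l$ is not dominant, the restriction of some $x_i$ to $\{y_l=0\}$ has rank less than $d$ everywhere. By Sard's theorem, $x_i$ maps this slice of the closed cube onto a compact null set. Let $Z$ be the intersection of $Q$ with the finite union of these sets.

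On the compact part of a cube lying over $S^m$, the nondominant coordinates do not vanish, so they are bounded away from zero. For a dominant coordinate and $0<\delta<1$,
$$
A_l-\lambda(1-\delta)e_l\ge\delta A_l\ge\delta.
$$
Integrating the monomials gives
$$
\int_{S^m}\sigma_m^{-\lambda(1-\delta)}\,dx\le C\delta^{-dm},
$$
with $C$ independent of $\delta$. Markov's inequality with $\delta=1/|\log\varepsilon|$ proves the estimate. If $A\ge\lambda e$ for every divisor, all coordinates can be treated like the dominant ones, and $Z$ is not needed.

Finally, let $V$ be translation-invariant. Apply the result to a closed ball $Q'$ whose interior contains $Q$, obtaining a null set $Z'$. Given $x\in Q^m$, almost every small $\tau\in\mathbb R^d$ moves all the points $x_i$ into the open set $\operatorname{int}Q'\setminus Z'$. So the estimate holds near the translated configuration. Translation by $\tau$ multiplies $\Gamma$ on the right by a fixed invertible matrix, so the estimate also holds near $x$. Compactness of $Q^m$ completes the proof. ∎

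## Appendix B. Lower bounds

No exceptional set is needed in this appendix.

### B.1 The least singular value

Since $r_1\ge2$, there are $x_1\in B$ and a direction $\xi$ such that $\gamma(x_1)$ and $\partial_\xi\gamma(x_1)$ are independent. Since $\gamma(B)$ spans $\mathbb R^n$, we can complete them to a basis by vectors $\gamma(x_2),\dots,\gamma(x_{n-1})$ with $x_i\in B$. The unit vector $P$ vanishing at $x_1,\dots,x_{n-1}$ then has $\partial_\xi P(x_1)\ne0$. Thus $\mu\{|P|\le\varepsilon\}\ge c\varepsilon$, uniformly over nearby configurations. This gives $\phi_r(\varepsilon)\ge c\varepsilon^r$, and Lemma 3.1(a) gives the lower bound in (3.3).

If $d=1$, some unit vector $p\in V$ vanishes to order at least $n-1$ at $X_1$. With probability at least $c\delta^{m-1}$, all the points lie in the middle half of $B$ and within $\delta$ of $X_1$. On this event, Taylor's formula gives $\sigma_m\le C\delta^{n-1}$. Hence $\mathbb P(\sigma_m\le\varepsilon)\ge c\varepsilon^{(m-1)/(n-1)}$. ∎

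### B.2 Proof of Proposition 4.3

Put $\tilde\gamma=(\gamma,f)$ on $B$. By assumption, $V+\mathbb Rf$ contains a harmonic space of dimension at least three. Apply Lemma 3.3 to that space, with $\bar x$ the identity germ at a point of $B$. Take for $\mathcal F$ the elements vanishing at $\bar x$, and for $\mathcal G$ those whose gradient vanishes there too. Then $\mathcal G$ has codimension at least three. So there are $x_1\in B$ and directions $\xi,\xi'$ such that
$$
\tilde\gamma(x_1),\quad\partial_\xi\tilde\gamma(x_1),\quad\partial_{\xi'}\tilde\gamma(x_1)
$$
are independent. Complete them to a basis of $\mathbb R^{n+1}$ by vectors $\tilde\gamma(x_2),\dots,\tilde\gamma(x_{n-1})$ with $x_i\in B$. The analytic function $\det(\gamma(x_1),\dots,\gamma(x_{n-1}),a)$ is not identically zero, so after a small perturbation we may assume that it does not vanish.

Let $P\in V$ be a unit vector vanishing at $x_1,\dots,x_{n-1}$. Then $a\cdot P\ne0$, and evaluation at these points is an isomorphism from $a^\perp$ to $\mathbb R^{n-1}$. Let $h\in a^\perp$ interpolate $f$ there, and put $g=f-h$. By the choice of basis, no nontrivial combination of $P$ and $g$ has zero gradient at $x_1$. Moving along $\{P=0\}$ from $x_1$, we therefore find $y\in B$ with
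$$
P(y)=0,\qquad\nabla P(y)\ne0,\qquad g(y)\ne0.
$$

For $(X_1,\dots,X_{n-1})$ near $(x_1,\dots,x_{n-1})$, let $P_X$ and $h_X$ be the corresponding functions, chosen continuously. Fix a small $\eta>0$ and then a sufficiently small $\eta'\in(0,\eta)$. Consider the event
$$
\|X_i-x_i\|\le\eta'\quad(i<n),\qquad
\|X_i-y\|\le\eta,\ \ |P_X(X_i)/\varepsilon-1|\le\eta\quad(i\ge n).
$$
Since $\nabla P(y)\ne0$, it has probability at least $c\varepsilon^{m-n+1}$ for small $\varepsilon$.

On this event, write $\beta=h_X+\tau P_X/\varepsilon+u$ with $\tau\in\mathbb R$ and $u\in a^\perp$. The pair $(\tau,u)$ solves a least-squares problem whose matrix and data are within $O(\eta)$ of those of
$$
u(x_i)=0\quad(i<n),\qquad\tau+u(y)=g(y)\quad(m-n+1\text{ times}).
$$
This system has full column rank and the solution $(g(y),0)$. For small $\eta$ we thus have $|\tau|\ge|g(y)|/2$, and so
$$
|a\cdot\beta|=|\tau|\,|a\cdot P_X|/\varepsilon\ge c/\varepsilon.
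$$
Rescaling $\varepsilon$ completes the proof. ∎
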